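# Optimal control of the evolution equation governed by hypergraph Laplacian: optimality system and convergence rate of the clique expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fukao, Ikeda and Uchida approximated an optimal control problem for the set-valued hypergraph $p$-Laplacian by a clique expansion with exponent $q$ and a penalty with parameter $\lambda$. They proved that a subsequence of the optimal controls converges, but obtained no rate and no optimality condition for the original problem. We derive a necessary optimality condition for every hypergraph, every $p\ge1$ and every locally optimal control. Its adjoint state has bounded variation. For $p>1$ we show that the optimal values converge with error $O(q^{-1}\log q+\lambda^{1/2})$. Under a quadratic growth condition, which holds for a dense set of targets, the optimal controls converge with the square root of this rate. For $p>2$ the rescaled adjoint states of the approximation are bounded in $W^{1,1}$, and a subsequence converges to a solution of our optimality system if the controls converge strongly. In the appendix, we show that the order $q^{-1}\log q$ is best possible and that optimal controls may have corners.

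## 1. Introduction

### 1.1. Hypergraph Laplacian and Its Background

Let $G=(V,E,w)$ be a hypergraph with vertices $V=\{1,\dots,N\}$, hyperedges $e\subset V$ with $\#e\ge2$, and weights $w(e)>0$. For $1\le p<\infty$ and $x\in\mathbb R^N$, put
$$f_e(x):=\max_{i,j\in e}(x_i-x_j),\qquad \varphi(x):=\frac1p\sum_{e\in E}w(e)f_e(x)^p .$$
The subdifferential $\partial\varphi$ is the hypergraph $p$-Laplacian. It comes from the spectral theory of networks [17], and its evolution equation was studied in [13, 10].

Let $\mathbf 1_i$ be the $i$-th unit vector, $\mathbf 1_S:=\sum_{i\in S}\mathbf 1_i$, and $d_{ij}:=\mathbf 1_i-\mathbf 1_j$. Let $e^+(x)$ and $e^-(x)$ be the sets of vertices at which $x|_e$ is maximal and minimal. With the convention $0^0=1$,
$$\partial\varphi(x)=\sum_{e}w(e)f_e(x)^{p-1}\partial f_e(x),\qquad \partial f_e(x)=\operatorname{conv}\{d_{ij};\ i\in e^+(x),\ j\in e^-(x)\}.$$
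We write $\|\cdot\|$, $|\cdot|_1$, $|\cdot|_\infty$ for the Euclidean, $\ell^1$ and $\ell^\infty$ norms, and $\|u\|_C:=\max_{0\le t\le T}|u(t)|_\infty$.

### 1.2. Setting of the Constrained Equation and the Control Problem

Let $N=n+m$ with $n,m\ge1$. Let $H$ be the projection onto the last $m$ coordinates, $Q:=\mathrm{id}-H$, and $Y:=Q\mathbb R^N$. Controls belong to $\mathscr C:=W^{1,2}(0,T;H\mathbb R^N)$. Fix $y_0\in Y$, $h,x_*\in L^2(0,T;\mathbb R^N)$ and $M>0$. The state equation is
$$Q(x'+\eta-h)=0,\quad \eta\in\partial\varphi(x),\qquad Hx=a,\qquad Qx(0)=y_0. \tag{P}$$
Equivalently, $x'+\partial\varphi(x)+\partial I_{K_a(t)}(x)\ni h$ with $K_a(t)=\{z;\ Hz=a(t)\}$. For each $a\in\mathscr C$ it has a unique solution $\Lambda(a)\in W^{1,2}(0,T;\mathbb R^N)$ [10, Theorem 3.1]. We minimize
$$J(a):=\tfrac12\|\Lambda(a)-x_*\|_{L^2}^2+\tfrac12\|a\|_{L^2}^2\quad\text{on}\quad \mathscr U:=\{a\in\mathscr C;\ \|a'\|_{L^2}^2\le M\}.$$
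A minimizer exists [11, Proposition 2]. A control is *locally optimal* if it minimizes $J$ in a $W^{1,2}$-neighborhood of itself in $\mathscr U$.

### 1.3. Known Results and Aim of This Paper

For $p,q>1$, Fukao, Ikeda and Uchida [11] introduced the clique expansion
$$f_{e,q}(x):=\Big(\sum_{i,j\in e}(x_i-x_j)_+^q\Big)^{1/q},\qquad \varphi_q:=\frac1p\sum_e w(e)f_{e,q}^p .$$
Let $\Lambda^{q,\lambda}(a)$ be the solution to
$$x'+D\varphi_q(x)+\tfrac1\lambda(Hx-a)=h,\qquad x(0)=y_0+a(0), \tag{1.1}$$
and, for a fixed $z_*\in\mathbb R^N$, let
$$J^{q,\lambda}(a):=\tfrac12\|\Lambda^{q,\lambda}(a)-x_*\|_{L^2}^2+\tfrac12\|a\|_{L^2}^2+\tfrac\lambda2\|\Lambda^{q,\lambda}(a)(T)-z_*\|^2+\tfrac\lambda2\|a(0)\|^2 .$$
They proved that $J^{q,\lambda}$ has minimizers in $\mathscr U$, and that a subsequence of them tends to a minimizer of $J$ as $q\to\infty$, $\lambda\to0$ [11, Theorems 2 and 5]. Their optimality condition concerns the approximation only, with $p,q>3$. Two obstacles remained: $\Lambda$ was only known to be $1/2$-Hölder continuous, and the estimates for the adjoint states did not allow a passage to the limit [11, Remark 2].

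We improve their convergence theorem in three ways.

- For all $p\ge1$, Theorem 3 gives an optimality system for the original problem. Nothing is assumed about how the trajectory meets the set where $\partial\varphi$ is multivalued.
- For $p>1$, Theorem 4 gives a rate for the optimal values and, under quadratic growth, for the optimal controls. By Theorem 6, the order in $q$ is sharp for the values, and sharp up to a factor $\sqrt{\log q}$ for the controls.
- For $p>2$, Theorem 5 passes to the limit in the adjoint problem of [11], provided the controls converge strongly.

Several ideas come from earlier work. Lemma 1 is a form of complete accretivity [3]. The use of a convex set adapted to the discontinuities, as in Lemma 2, goes back to Dupuis and Ishii [9]. See [15] for a related stability theorem for piecewise constant subgradient systems. Lemma 5 is a quantitative version, with source and prescribed vertices, of an estimate of Hendrickx and Tsitsiklis for consensus dynamics [12, Theorem 1(b)].

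Smoothing combined with a localizing penalty is Barbu's method [2]. Adjoint states of bounded variation are known for sweeping processes [1, 5, 6, 8, 14], and [14] uses the exponential smoothing of a maximum. Jumps of adjoint states for discontinuous equations are studied in [16]. A particular feature of (P) is that the control itself lies inside the set-valued operator, and that any number of vertices may collide at once.

## 2. Approximations of Hypergraph Laplacian and Their Properties

### 2.1. Definition

Throughout, $q\ge2$ and $\lambda,\varepsilon\in(0,1]$. We use two approximations. To each of them we attach a number $F$ and vectors $\alpha,\beta$ supported in $e$, all depending on $e$ and $x$.

*Clique expansion* ($p>1$). Put $F:=f_{e,q}(x)$. If $F>0$, let
$$r_{ij}:=\frac{(x_i-x_j)_+}{F},\qquad \alpha_i:=\sum_{j\in e}r_{ij}^{q-1},\qquad \beta_j:=\sum_{i\in e}r_{ij}^{q-1}.$$
Since $\sum r_{ij}^q=1$, Hölder's inequality gives
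$$f_e\le F\le N^{2/q}f_e,\qquad 1\le\sum_{i,j\in e} r_{ij}^{q-1}\le N^{2/q}. \tag{2.1}$$
If $F=0$, let $\alpha=\beta=\mathbf 1_e/\#e$.

*Exponential smoothing* ($p\ge1$). Put
$$F:=\varepsilon\log\sum_{i,j\in e}\exp\frac{x_i-x_j}{\varepsilon}+2p\varepsilon,\quad \alpha_i:=\frac{\exp(x_i/\varepsilon)}{\sum_{l\in e}\exp(x_l/\varepsilon)},\quad \beta_j:=\frac{\exp(-x_j/\varepsilon)}{\sum_{l\in e}\exp(-x_l/\varepsilon)}, \tag{2.2}$$
and $\varphi^\varepsilon:=\frac1p\sum_e w(e)F^p$. This function is smooth and convex, and $f_e+2p\varepsilon\le F\le f_e+C\varepsilon$. Let $\Lambda^\varepsilon(a)$ solve (P) with $\varphi$ replaced by $\varphi^\varepsilon$.

Both energies tend to $\varphi$ locally uniformly, and both have the gradient $\sum_e w(e)F^{p-1}(\alpha-\beta)$. The definitions also give the following concentration property.

**(C)** If $i\notin e^+(\bar x)$, then near $\bar x$ the weight $\alpha_i$ is uniformly exponentially small in $q$, respectively in $1/\varepsilon$. The same holds for $\beta_j$ if $j\notin e^-(\bar x)$.

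We shall compare both gradients with the enlarged operator
$$A_\delta(x):=\sum_e w(e)f_e(x)^{p-1}\operatorname{conv}\{d_{ij};\ i,j\in e,\ x_i-x_j\ge f_e(x)-\delta\},\qquad\delta\ge0 .$$

### 2.2. Basic Properties

**Lemma 1.** *Let $p\ge1$, and let $x,\hat x,\nu\in\mathbb R^N$ be such that $\nu_i>\nu_j$ implies $\hat x_i-x_i>\hat x_j-x_j$. Then for all $b\in\partial f_e(x)$ and $\hat b\in\partial f_e(\hat x)$,*
$$\nu\cdot\big(f_e(\hat x)^{p-1}\hat b-f_e(x)^{p-1}b\big)\ge0 .$$

*Proof.* Up to a multiple of $\mathbf 1_V$, which is orthogonal to $b$ and $\hat b$, the vector $\nu$ is a nonnegative combination of the indicators of its proper superlevel sets $S$. So let $\nu=\mathbf 1_S$. After adding a constant to $\hat x$, we have $\hat x>x$ on $S$ and $\hat x<x$ outside $S$. By linearity we may take $b=d_{kl}$ and $\hat b=d_{ij}$, with $k\in e^+(x)$, $l\in e^-(x)$, $i\in e^+(\hat x)$, $j\in e^-(\hat x)$.

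If $\nu\cdot b=1$, then $k\in S$ and $l\notin S$. Hence
$$\hat x_i\ge\hat x_k>x_k\ge x_i,\qquad \hat x_j\le\hat x_l<x_l\le x_j .$$
Thus $\nu\cdot\hat b=1$ and $f_e(\hat x)>f_e(x)$, and the claim holds. The case $\nu\cdot\hat b=-1$ follows by exchanging $(x,S)$ with $(\hat x,V\setminus S)$. In the remaining case, $\nu\cdot b\le0\le\nu\cdot\hat b$. ∎

Next we introduce a polytope in $Y$ and its support function:
$$\Pi:=\Big\{\sum_{i<j\le n}s_{ij}d_{ij}+(n+1)\sum_{i\le n}s_i\mathbf 1_i;\ |s_{ij}|,|s_i|\le1\Big\},$$
$$\Psi(\nu):=\sum_{i<j\le n}|\nu_i-\nu_j|+(n+1)\sum_{i\le n}|\nu_i| .$$
Note that $|z|_\infty\le2n$ for $z\in\Pi$.

**Lemma 2.** *Let $\nu\in Y$ and $z\in\Pi$ satisfy $z\cdot\nu=\Psi(\nu)$. Then $\nu_i>\nu_j$ implies $z_i-z_j\ge2$, for all $i,j\in V$.*

*Proof.* Put $s_{ji}:=-s_{ij}$, so that $z_i=\sum_{k\le n,\,k\ne i}s_{ik}+(n+1)s_i$ for $i\le n$. The assumption forces $s_{ij}\in\operatorname{sgn}(\nu_i-\nu_j)$ and $s_i\in\operatorname{sgn}\nu_i$, where $\operatorname{sgn}0=[-1,1]$.

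Let $\nu_i>\nu_j$. If $i,j\le n$, then $s_{ij}-s_{ji}=2$, $s_i\ge s_j$, and $s_{ik}\ge s_{jk}$ for $k\ne i,j$. If $j>n$, then $\nu_i>0$, so $z_i\ge(n+1)-(n-1)=2$ while $z_j=0$. The case $i>n$ is symmetric. ∎

**Lemma 3.** *Uniformly for $x$ in a bounded set, the following hold.*

(i) *If $p>1$, then $\operatorname{dist}(D\varphi_q(x),A_\delta(x))\le C/q$ with $\delta=Cq^{-1}\log q$.*

(ii) *If $p\ge1$, then $\operatorname{dist}(D\varphi^\varepsilon(x),A_{\varepsilon|\log\varepsilon|}(x))\to0$ as $\varepsilon\to0$.*

*Proof.* (i) Hyperedges with $f_e=0$ contribute nothing. For the others, $\alpha-\beta=\sum r_{ij}^{q-1}d_{ij}$. A pair with $x_i-x_j<(1-\frac{\log q}{q-1})f_e$ has $r_{ij}^{q-1}\le1/q$. By (2.1), the coefficients $r_{ij}^{q-1}$ therefore differ by $O(1/q)$ from a probability vector on the remaining pairs. Also $F^{p-1}=f_e^{p-1}+O(1/q)$.

(ii) Here $\alpha-\beta=\sum\alpha_i\beta_jd_{ij}$, and $\alpha_i\beta_j\le\varepsilon$ whenever $x_i-x_j<f_e-\varepsilon|\log\varepsilon|$. Moreover $F^{p-1}\to f_e^{p-1}$ uniformly. ∎

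For weights $c=(c_{ij})_{i<j}$, let $L[c]z:=\sum_{i<j}c_{ij}(z_i-z_j)d_{ij}$ be the usual graph Laplacian. Define
$$c^e_{ij}:=w(e)(p-1)F^{p-2}(\alpha_i\beta_j+\alpha_j\beta_i),\qquad s^e_{ij}:=w(e)KF^{p-2}(\alpha_i\alpha_j+\beta_i\beta_j). \tag{2.3}$$
Here $K:=F/\varepsilon-p+1\ge F/(2\varepsilon)$ for the exponential smoothing, and $K:=q-p$ for the clique expansion.

**Lemma 4.** (i) *For $p\ge1$ we have $D^2\varphi^\varepsilon=\sum_eL[c^e+s^e]$.*

(ii) *Let $p>2$ and $q\ge\max\{p,8\}$. Then $\varphi_q$ is of class $C^2$ and*
$$D^2\varphi_q\,z=\sum_eL[c^e+s^e]z+\mathcal Rz,\qquad \mathcal Rz:=\sum_{e:\,F>0}w(e)F^{p-2}\sum_{i,j\in e}\Theta_{ij}(z_i-z_j)d_{ij}.$$
*The numbers $\Theta_{ij}:=(q-1)(r_{ij}^{q-2}-\alpha_i\beta_j)$ satisfy, with $C=C(N)$,*
$$|\Theta_{ij}|\le C(\alpha_i\beta_j+q^{-1})^{1/2},\qquad \Big|\sum_{i,j\in e}\Theta_{ij}\Big|\le C/q. \tag{2.4}$$

*Proof.* Both Hessians are symmetric and annihilate $\mathbf 1_V$, so it suffices to compute the entries with $i\ne j$. For (i), use $\partial_iF=\alpha_i-\beta_i$ and $\partial_{ij}F=-(\alpha_i\alpha_j+\beta_i\beta_j)/\varepsilon$. For (ii), when $F>0$,
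$$-\partial_{ij}(F^p/p)=F^{p-2}\big[(q-p)(\alpha_i-\beta_i)(\alpha_j-\beta_j)+(q-1)(r_{ij}^{q-2}+r_{ji}^{q-2})\big].$$
This tends to $0$ as $F\to0$, and rearranging it gives the formula.

To prove (2.4), note that for $z\ge0$ and $k=0,1,2$,
$$\big|(1-z)_+^{q-k}-\exp(-qz)\big|\le(qz^2+2z)\exp(-(q-k)z)\le Cq^{-1}\exp(-qz/2).$$
Apply this with $z_{ij}=1-(x_i-x_j)/f_e$. First, $(F/f_e)^q=\sum\exp(-qz_{ij})+O(1/q)$, and the sum lies in $[1,N^2]$. Let $\hat\alpha,\hat\beta$ be the weights (2.2) with $\varepsilon=f_e/q$. Since $r_{ij}=(1-z_{ij})_+f_e/F$, we get
$$r_{ij}^{q-k}=\hat\alpha_i\hat\beta_j+O\big(q^{-1}(\hat\alpha_i\hat\beta_j)^{1/2}\big).$$
Summation gives $\alpha_i=\hat\alpha_i+O(q^{-1}\hat\alpha_i^{1/2})$, and likewise for $\beta_j$. The first bound follows.

For the second, $\sum r_{ij}^{q-2}-(\sum r_{ij}^{q-1})^2$ is the variance of $1/r_{ij}$ under the probability $r_{ij}^q$. It therefore lies between $0$ and $\sum r_{ij}^{q-2}(1-r_{ij})^2\le C/q^2$. ∎

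### 2.3. Approximated Equations and Their Rate of Convergence

**Theorem 1.** *Let $p\ge1$ and $a\in\mathscr C$. Suppose that $\tilde x\in W^{1,1}(0,T;\mathbb R^N)$ satisfies $Q\tilde x(0)=y_0$ and $Q(\tilde x'+\tilde\eta+g-h)=0$, where $\tilde\eta\in A_\delta(\tilde x)$ a.e. and $g\in L^1$. Then*
$$\|\tilde x-\Lambda(a)\|_C\le2n\big(\delta+\|H\tilde x-a\|_C\big)+\int_0^T\|g\|\,dt. \tag{2.5}$$
*Moreover,*
$$\|\Lambda(\tilde a)-\Lambda(a)\|_C\le\|\tilde a-a\|_C\qquad\forall\tilde a\in\mathscr C. \tag{2.6}$$

*Proof.* Let $x=\Lambda(a)$, with section $\eta$, and fix $\ell>\delta+\|H\tilde x-a\|_C$. Put $u:=Q(\tilde x-x)$, let $\ell z$ be the projection of $u$ onto $\ell\Pi$, and put $\nu:=u-\ell z\in Y$. Then $z\cdot\nu=\Psi(\nu)$. By Lemma 2, $\nu_i>\nu_j$ implies $u_i-u_j>2\ell$. If $|\hat x-\tilde x|_\infty\le\delta$, then $|\hat x-x-u|_\infty<\ell$, so Lemma 1 applies to $x,\hat x,\nu$.

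Every vector $f_e(\tilde x)^{p-1}d_{ij}$ in the definition of $A_\delta(\tilde x)$ belongs to $f_e(\hat x)^{p-1}\partial f_e(\hat x)$ for some such $\hat x$. Indeed, if $i\ne j$, raise $\tilde x_i$ to $\max_e\tilde x$ and lower $\tilde x_j$ to $\min_e\tilde x$. If $i=j$, then $f_e(\tilde x)\le\delta$, and we take $\hat x$ constant on $e$.

Hence $\nu\cdot(\tilde\eta-\eta)\ge0$, and
$$\tfrac12\tfrac{d}{dt}\|\nu\|^2=\nu\cdot u'\le\|g\|\,\|\nu\|,\qquad\nu(0)=0.$$
Thus $|u|_\infty\le2n\ell+\int_0^T\|g\|dt$, which gives (2.5).

For (2.6), let $\tilde x=\Lambda(\tilde a)$ and $\nu_i:=(\tilde x_i-x_i-\|\tilde a-a\|_C)_+$. Then $\nu\in Y$, $\nu(0)=0$, and $\frac d{dt}\|\nu\|^2\le0$ by Lemma 1. So $\nu=0$, and we may exchange $a$ and $\tilde a$. ∎

For $a\in\mathscr C$, let $a_\lambda$ solve $\lambda a_\lambda'+a_\lambda=a$, $a_\lambda(0)=a(0)$. Then $a_\lambda'$ is the convolution of $a'$ with $\lambda^{-1}\exp(-t/\lambda)$, so
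$$\|a_\lambda'\|_{L^2}\le\|a'\|_{L^2},\qquad\|a-a_\lambda\|_{L^2}\le\lambda\|a'\|_{L^2}. \tag{2.7}$$

**Theorem 2.** *Uniformly for $a$ in a bounded subset of $\mathscr C$, the following hold.*

(i) *If $p\ge1$, then $\|\Lambda^\varepsilon(a)-\Lambda(a)\|_C\to0$ as $\varepsilon\to0$.*

(ii) *If $p>1$, then*
$$\|\Lambda^{q,\lambda}(a)-\Lambda(a)\|_C\le C\Big(\frac{\log q}q+\sqrt\lambda\Big),\qquad \|\Lambda^{q,\lambda}(a)-\Lambda(a_\lambda)\|_C\le C\Big(\frac{\log q}q+\sqrt\lambda\Big).$$
*If $Hh\in L^\infty$, then $\sqrt\lambda$ may be replaced by $\lambda$ in the second estimate. If also $a'\in L^\infty$, it may be replaced by $\lambda(1+\|a'\|_{L^\infty})$ in the first.*

*Proof.* Let $\phi$ be $\varphi_q$ or $\varphi^\varepsilon$, and let $x$ be the corresponding state. Testing the equation by $x-a$ gives
$$\tfrac12\tfrac d{dt}\|x-a\|^2\le\phi(a)+\|h-a'\|\,\|x-a\| .$$
So the solutions exist on $[0,T]$, and $x$ and $D\phi(x)$ are uniformly bounded. Now (i) follows from Lemma 3 and (2.5).

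For (ii), the functions $v=Hx-a$ and $\bar v=Hx-a_\lambda$ vanish at $t=0$ and satisfy
$$v'+v/\lambda=H(h-D\varphi_q(x))-a',\qquad\bar v'+\bar v/\lambda=H(h-D\varphi_q(x)). \tag{2.8}$$
Each is bounded pointwise by $\sqrt\lambda$ times the $L^2$-norm of its right-hand side, and by $\lambda$ times the $L^\infty$-norm. Apply Lemma 3 and (2.5) with the controls $a$ and $a_\lambda$. ∎

## 3. Optimal Control Problems for Approximated Equations

The weights $s_{ij}^e$ blow up in the limit. The next estimate does not depend on their size.

**Lemma 5.** *Let $0\le c_{ij}\in L^1(0,T)$ and $g\in L^1$. If $\gamma\in W^{1,1}(0,T;Y)$ satisfies $-\gamma'+QL[c]\gamma=Qg$, then*
$$\sum_{i<j}\int_0^Tc_{ij}|\gamma_i-\gamma_j|\,dt\le n\Big(|\gamma(T)|_1+\int_0^T|Qg|_1dt\Big).$$

*Proof.* Let $\gamma$ and $\Psi(\gamma)$ be differentiable at $t$, and choose $z\in\Pi$ with $z\cdot\gamma(t)=\Psi(\gamma(t))$. The nonnegative function $\Psi(\gamma)-z\cdot\gamma$ vanishes at $t$, and so does its derivative. By Lemma 2, for a.e. $t$,
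$$\frac d{dt}\Psi(\gamma)=\sum_{i<j}c_{ij}(\gamma_i-\gamma_j)(z_i-z_j)-z\cdot g\ge2\sum_{i<j}c_{ij}|\gamma_i-\gamma_j|-2n|Qg|_1 .$$
Integrate and use $0\le\Psi\le2n|\cdot|_1$. ∎

**Proposition 1.** *Let $p\ge1$ and let $a^\star$ be locally optimal. For small $\varepsilon$ there are $a^\varepsilon\in\mathscr U$ and $\kappa^\varepsilon\ge0$ such that $a^\varepsilon\to a^\star$ strongly in $W^{1,2}$, and $\kappa^\varepsilon\to0$ if $\|(a^\star)'\|^2_{L^2}<M$. They have the following properties, where we drop the index $\varepsilon$. Put $x=\Lambda^\varepsilon(a)$ and $L=D^2\varphi^\varepsilon(x)$, and let $\gamma:[0,T]\to Y$ solve*
$$-\gamma'+QL\gamma=Q(x-x_*),\qquad\gamma(T)=0. \tag{3.1}$$
*Then*
$$\kappa\int_0^Ta'\cdot\xi'dt+\int_0^T(3a-a^\star-x_*-L\gamma)\cdot\xi\,dt=0\qquad\forall\xi\in\mathscr C, \tag{3.2}$$
$$\frac d{dt}\Big(\gamma\cdot(h-x')+\frac\kappa2\|a'\|^2\Big)=h\cdot\gamma'+(x-x_*)\cdot x'+(2a-a^\star)\cdot a'. \tag{3.3}$$

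*Proof.* Let $\mathscr B$ be the intersection of $\mathscr U$ with a closed ball around $a^\star$ on which $a^\star$ is optimal. Put
$$P(a):=\tfrac12\|a-a^\star\|_{L^2}^2+\tfrac14\big(\|a'\|_{L^2}^2-\|(a^\star)'\|_{L^2}^2\big)_+^2 .$$
By the direct method, $\frac12\|\Lambda^\varepsilon(a)-x_*\|^2_{L^2}+\frac12\|a\|_{L^2}^2+P(a)$ has a minimizer $a^\varepsilon\in\mathscr B$. Comparison with $a^\star$ and Theorem 2(i) give $J(a^\varepsilon)+P(a^\varepsilon)\le J(a^\star)+o(1)$, so $P(a^\varepsilon)\to0$. Hence $a^\varepsilon\to a^\star$ in $L^2$ and $\limsup\|(a^\varepsilon)'\|_{L^2}\le\|(a^\star)'\|_{L^2}$. This yields strong convergence in $W^{1,2}$, and the ball constraint is eventually inactive.

The map $\Lambda^\varepsilon$ is $C^1$. Its derivative in the direction $\xi$ is $\xi+v$, where $v'+QL(v+\xi)=0$ and $v(0)=0$. Testing (3.1) by $v$ gives $\int(x-x_*)\cdot v=-\int L\gamma\cdot\xi$. Since $M>0$, the Lagrange multiplier rule applies and gives (3.2). Here $\kappa$ is the multiplier of the constraint $\|a'\|_{L^2}^2\le M$ plus $(\|a'\|_{L^2}^2-\|(a^\star)'\|_{L^2}^2)_+$, which proves the claim on $\kappa^\varepsilon$.

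By (3.2), $(\kappa a')'=H(3a-a^\star-x_*-L\gamma)$. Whether or not $\kappa=0$, we have $(\frac\kappa2\|a'\|^2)'=(\kappa a')'\cdot a'$. Moreover, $\gamma\cdot(h-x')=\gamma\cdot D\varphi^\varepsilon(x)$ has the derivative $\gamma'\cdot(h-x')+L\gamma\cdot x'$. Adding these and using (3.1), we get (3.3). ∎

The adjoint state $\gamma^{q,\lambda}$ of [11] is determined by requiring that $\zeta:=-\lambda\gamma^{q,\lambda}$ solve
$$-\zeta'+L\zeta+\tfrac1\lambda H\zeta=x-x_*,\qquad\zeta(T)=\lambda(x(T)-z_*), \tag{3.4}$$
where now $x=\Lambda^{q,\lambda}(a)$ and $L=D^2\varphi_q(x)$.

**Proposition 2.** *Let $p>2$ and $q\ge\max\{p,8\}$, and let $a$ minimize $J^{q,\lambda}$ on $\mathscr U$. There is $\kappa\ge0$ with $\kappa(M-\|a'\|_{L^2}^2)=0$ such that*
$$\kappa\int_0^Ta'\cdot\xi'dt+\int_0^T\big(a+\tfrac1\lambda H\zeta\big)\cdot\xi\,dt+(\lambda a(0)+\zeta(0))\cdot\xi(0)=0\qquad\forall\xi\in\mathscr C, \tag{3.5}$$
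$$\frac d{dt}\Big(\zeta\cdot(h-x')+\frac\kappa2\|a'\|^2\Big)=h\cdot\zeta'+(x-x_*)\cdot x'+a\cdot a'. \tag{3.6}$$
*With $C$ independent of $q$, $\lambda$ and $a$,*
$$\|\zeta\|_C+\|\zeta'\|_{L^1}+\tfrac1\lambda\|H\zeta\|_{L^1}+\sum_e\sum_{i<j}\int_0^T(c^e_{ij}+s^e_{ij})|\zeta_i-\zeta_j|\,dt\le C. \tag{3.7}$$

*Proof.* Since $\varphi_q$ is $C^2$, the map $\Lambda^{q,\lambda}$ is $C^1$. Its derivative $\Xi$ in the direction $\xi$ solves $\Xi'+L\Xi+\frac1\lambda(H\Xi-\xi)=0$, $\Xi(0)=\xi(0)$. Testing (3.4) by $\Xi$ and using the multiplier rule gives (3.5). In particular $(\kappa a')'=a+\frac1\lambda H\zeta$. Together with $(h-x')'=Lx'+\frac1\lambda(Hx'-a')$, this gives (3.6).

The minimizers are bounded in $\mathscr C$, because $J^{q,\lambda}(a)\le J^{q,\lambda}(0)\le C$. Testing (3.4) by $\zeta$ gives $\|\zeta\|_C\le C$, so $\mathcal R\zeta$ is bounded by (2.4). Now regard all $N$ vertices as free. Add one prescribed vertex, joined to each of $n+1,\dots,N$ with weight $1/\lambda$. Lemma 5 for this graph, with $g=x-x_*-\mathcal R\zeta$, bounds the last two terms of (3.7). The bound on $\zeta'$ then follows from (3.4). ∎

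**Remark 1.** Theorem 4 of [11] states that $a=H\gamma^{q,\lambda}$. By (3.5) this holds exactly when $\kappa=0$, for instance when $\|a'\|_{L^2}^2<M$. If the constraint is active, the comparison control used in that proof need not be admissible, and the identity can fail (Remark 4). We do not use it.

## 4. Convergence to the Original Problem

### 4.1. Necessary Optimality Condition

Let $a\in\mathscr U$ and $x=\Lambda(a)$. For $i\ne j$, define the closed set of contact times
$$Z_{ij}:=\{t;\ \{i,j\}\subset e^+(x(t))\text{ or }\{i,j\}\subset e^-(x(t))\text{ for some }e\in E\}.$$
For $z\in\mathbb R^N$, let $S(t,z)$ consist of all families $b_e=\alpha^e-\beta^e$ $(e\in E)$ such that:

- $\alpha^e$ and $\beta^e$ are probability vectors supported in $e^+(x(t))$ and $e^-(x(t))$;
- $Q\big(x'(t)+\sum_ew(e)f_e(x(t))^{p-1}b_e-h(t)\big)=0$;
- $z$ is constant on $\operatorname{supp}\alpha^e$ and constant on $\operatorname{supp}\beta^e$ whenever $f_e(x(t))^{p-1}>0$.

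The last property is a complementarity condition: vertices which share the flow through a hyperedge have equal values of $z$.

The unknowns of the *optimality system* are a function $\gamma$, a number $\kappa\ge0$, and a measure
$$\mathfrak m=\rho\,dt+\sum_{i<j}d_{ij}\mu_{ij},$$
where $\rho\in L^1(0,T;\mathbb R^N)$ and the $\mu_{ij}$ are finite signed measures on $[0,T]$. The conditions are as follows.

**(O1)** For all $t\in[0,T]$,
$$\gamma(t)=\int_t^TQ(x-x_*)\,ds-Q\,\mathfrak m((t,T]).$$

**(O2)** $\kappa(M-\|a'\|_{L^2}^2)=0$, and for all $\xi\in\mathscr C$,
$$\kappa\int_0^Ta'\cdot\xi'dt+\int_0^T(2a-x_*)\cdot\xi\,dt=\int_{[0,T]}\xi\cdot d\mathfrak m .$$

**(O3)** For a.e. $t$, the set $S(t,\gamma(t))$ is nonempty and
$$\rho(t)\in\operatorname{conv}\Big\{(p-1)\sum_{e:\,f_e(x(t))>0}w(e)f_e(x(t))^{p-2}(b_e\cdot\gamma(t))\,b_e;\ (b_e)\in S(t,\gamma(t))\Big\}.$$

**(O4)** The measure $\mu_{ij}$ is supported in $Z_{ij}$, and its nonatomic part $\mu_{ij}^c$ satisfies $(\gamma_i-\gamma_j)\mu_{ij}^c\ge0$. Moreover, $\|\gamma(t-)\|\le\|\gamma(t)\|$ for $0<t\le T$.

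**(O5)** If $h$ is continuous, then in the sense of distributions on $(0,T)$,
$$d\Big(\gamma\cdot(h-x')+\frac\kappa2\|a'\|^2\Big)=h\cdot d\gamma+\big((x-x_*)\cdot x'+a\cdot a'\big)dt .$$

**Theorem 3.** *Let $p\ge1$. For every locally optimal control $a$, the system* (O1)–(O5) *has a solution, and it can be chosen so that*
$$|\mathfrak m|([0,T])\le\sqrt2\,n\int_0^T|Q(x-x_*)|_1\,dt. \tag{4.1}$$

*Proof.* Take $a^\varepsilon,x^\varepsilon,\gamma^\varepsilon,\kappa^\varepsilon,L^\varepsilon$ from Proposition 1 with $a^\star=a$. We let $\varepsilon\to0$ along a sequence and pass to subsequences without relabeling.

*Step 1: strong convergence of the states.* By Theorem 2 and (2.6), $x^\varepsilon\to x$ uniformly. The bounded sequence $\eta^\varepsilon=D\varphi^\varepsilon(x^\varepsilon)$ converges weakly to some $\eta$. The subgradient inequality gives $\eta\in\partial\varphi(x)$ a.e., and $Q(x'+\eta-h)=0$.

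Put $y^\varepsilon=x^\varepsilon-a^\varepsilon$ and $y=x-a$. Testing the equation by $(y^\varepsilon)'$ gives
$$\|(y^\varepsilon)'\|_{L^2}^2\le\int_0^T\big[(h-(a^\varepsilon)')\cdot(y^\varepsilon)'+\eta^\varepsilon\cdot(a^\varepsilon)'\big]dt-\big[\varphi^\varepsilon(x^\varepsilon)\big]_0^T. \tag{4.2}$$
We use the strong convergence of $(a^\varepsilon)'$ and the chain rule $\frac d{dt}\varphi(x)=\eta\cdot x'$ [4, Lemme 3.3]. The right-hand side then tends to $\int(h-\eta)\cdot y'=\|y'\|^2_{L^2}$. Hence $x^\varepsilon\to x$ strongly in $W^{1,2}$, and we may assume
$$Q\eta^\varepsilon\to Q(h-x')\quad\text{a.e.} \tag{4.3}$$

*Step 2: the limit measures.* By Lemmas 4 and 5,
$$\sum_e\sum_{i<j}\int_0^T(c^e_{ij}+s^e_{ij})|\gamma^\varepsilon_i-\gamma_j^\varepsilon|\,dt\le n\int_0^T|Q(x^\varepsilon-x_*)|_1dt. \tag{4.4}$$
So we may assume that, weakly* as measures on $[0,T]$,
$$c^e_{ij}(\gamma^\varepsilon_i-\gamma_j^\varepsilon)dt\rightharpoonup\chi^e_{ij},\qquad s^e_{ij}(\gamma^\varepsilon_i-\gamma_j^\varepsilon)dt\rightharpoonup\sigma^e_{ij},\qquad\|(\gamma^\varepsilon)'\|dt\rightharpoonup\tau .$$
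The limit $\mathfrak m$ of $L^\varepsilon\gamma^\varepsilon dt$ satisfies (4.1). Define $\gamma$ by (O1). Then $\gamma^\varepsilon$ is uniformly bounded, and $\gamma^\varepsilon(t)\to\gamma(t)$ unless $t$ is one of the countably many atoms of $\tau$.

Taking $\xi=a^\varepsilon$ in (3.2) bounds $\kappa^\varepsilon\|(a^\varepsilon)'\|_{L^2}^2$. So $\kappa^\varepsilon$ is bounded if $\|a'\|^2_{L^2}=M$, and it tends to $0$ otherwise. Let $\kappa$ be its limit. Now (3.2) gives (O2), while (3.3) and Step 1 give (O5).

*Step 3: proof of* (O4). Let $O_e:=\{t;\ f_e(x(t))>0\}$, and set
$$\mu_{ij}:=\sum_e\big(\sigma_{ij}^e+\chi^e_{ij}|_{[0,T]\setminus O_e}\big).$$
If $i,j\in e$, then $[0,T]\setminus O_e\subset Z_{ij}$. By (C), $s_{ij}^e\to0$ locally uniformly outside $Z_{ij}$. Hence $\mu_{ij}$ is supported in $Z_{ij}$.

Suppose that $\tau(\{t\})=0$ and $\gamma_i(t)>\gamma_j(t)$. Choose a closed interval $I$ which is a neighborhood of $t$ in $[0,T]$ and satisfies $2\tau(I)<\gamma_i(t)-\gamma_j(t)$. Since $\limsup\int_I\|(\gamma^\varepsilon)'\|\le\tau(I)$, we have $\gamma_i^\varepsilon>\gamma^\varepsilon_j$ on $I$ for small $\varepsilon$. Thus $\mu_{ij}\ge0$ near $t$. The case $\gamma_i(t)<\gamma_j(t)$ is symmetric, so $(\gamma_i-\gamma_j)\mu^c_{ij}\ge0$.

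Testing (3.1) by $\gamma^\varepsilon$ gives $\|\gamma^\varepsilon(s)\|\le\|\gamma^\varepsilon(t)\|+\int_s^t\|x^\varepsilon-x_*\|$ for $s\le t$. This passes to the limit when $s$ is not an atom of $\tau$, and $t$ is not an atom or equals $T$. The jump inequality follows by right continuity of $\gamma$.

*Step 4: proof of* (O3). Let $\theta_{ij}^e$ be the weak limit in $L^2$ of the products $\alpha_i\beta_j$ belonging to $e$ and $x^\varepsilon$. On compact subsets of $O_e$, we have $F^{p-2}\to f_e(x)^{p-2}$ uniformly. Therefore the finite measure $\mathfrak m-\sum d_{ij}\mu_{ij}$ has the density
$$\rho=(p-1)\sum_{e:\,f_e(x)>0}w(e)f_e(x)^{p-2}\sum_{i,j\in e}\theta^e_{ij}(\gamma_i-\gamma_j)d_{ij}.$$
By (4.4) and $K\ge F/(2\varepsilon)$, we may assume that
$$F^{p-1}(\alpha_i\alpha_j+\beta_i\beta_j)|\gamma_i^\varepsilon-\gamma_j^\varepsilon|\to0\quad\text{a.e.} \tag{4.5}$$
By (C), (4.3) and (4.5), for a.e. $t$ every cluster point $(\alpha^e,\beta^e)_{e\in E}$ of the weights at time $t$ defines an element $(b_e)$ of $S(t,\gamma(t))$. For such an element and $t\in O_e$,
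$$\sum_{i,j}\alpha_i^e\beta_j^e(\gamma_i-\gamma_j)d_{ij}=(b_e\cdot\gamma)b_e .$$

Finally, consider any uniformly bounded sequence of functions with values in a finite-dimensional space which converges weakly in $L^2$. By Mazur's lemma, at a.e. $t$ the limit lies in the closed convex hull of every tail of the sequence of values. It therefore lies in the convex hull of their cluster points. Applying this to $(\alpha_i\beta_j)_{e,i,j}$ proves (O3). ∎

**Remark 2.** Condition (O2) gives
$$\kappa a'(t)=\int_0^t(2a-Hx_*)\,ds-H\mathfrak m([0,t])\quad\text{for a.e. }t. \tag{4.6}$$
Thus, if $\kappa>0$, then $a'$ has bounded variation and $a$ is Lipschitz continuous.

**Remark 3.** Let $h$ be continuous. The jumps of $\gamma\cdot h$ and of $\int h\cdot d\gamma$ coincide. So (O5) shows that the Hamiltonian $\gamma\cdot x'-\frac\kappa2\|a'\|^2$ has a continuous representative. Suppose that $x'$ has one-sided limits at $t\in(0,T)$, and that $\{i,j\}$ is the only pair in contact at $t$. Put $v:=Qx'(t-)+\frac12(a'(t-)+a'(t+))$. Then (O1) and (4.6) yield
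$$(v_i-v_j)\,\mu_{ij}(\{t\})=-\gamma(t)\cdot\big(x'(t+)-x'(t-)\big).$$
Hence the system determines the jump of $\gamma$ whenever $v_i\ne v_j$.

### 4.2. Convergence of Optimal Values and Optimal Controls

Let $\mathscr O$ be the set of minimizers of $J$ in $\mathscr U$. If $Hh\in L^\infty$ and $\mathscr O$ contains a Lipschitz control (see Remark 2), put $\omega:=q^{-1}\log q+\lambda$. Otherwise put $\omega:=q^{-1}\log q+\sqrt\lambda$.

**Theorem 4.** *Let $p>1$. There is $C$ such that for all $q\ge2$, all $\lambda\in(0,1]$ and every minimizer $a^{q,\lambda}$ of $J^{q,\lambda}$ in $\mathscr U$,*
$$\Big|\min_{\mathscr U}J^{q,\lambda}-\min_{\mathscr U}J\Big|\le C\omega,\qquad J(a^{q,\lambda})-\min_{\mathscr U}J\le C\Big(\frac{\log q}q+\sqrt\lambda\Big).$$
*Suppose in addition that, for some $c>0$,*
$$J(a)\ge\min_{\mathscr U}J+c\operatorname{dist}_{L^2}(a,\mathscr O)^2\qquad\forall a\in\mathscr U. \tag{4.7}$$
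*Then $\operatorname{dist}_{L^2}(a^{q,\lambda},\mathscr O)\le C\sqrt\omega$. The targets $x_*$ for which (4.7) holds and $\mathscr O$ is a single point are dense in $L^2(0,T;\mathbb R^N)$.*

*Proof.* Write $a=a^{q,\lambda}$. These controls are bounded in $\mathscr C$, by comparison with the control $0$. By (2.7), $a_\lambda\in\mathscr U$. Choose $a^\star\in\mathscr O$, Lipschitz if possible. Theorem 2 and (2.7) give
$$J(a^\star)\le J(a_\lambda)\le J^{q,\lambda}(a)+C\omega\le J^{q,\lambda}(a^\star)+C\omega\le J(a^\star)+2C\omega .$$
This proves the first estimate. The second follows because $|J(a)-J^{q,\lambda}(a)|\le C(q^{-1}\log q+\sqrt\lambda)$. Applying (4.7) to $a_\lambda$ and using (2.7) bounds the distance.

For density we use a classical device from the theory of nearest points (see [7]). Take $x_*^s:=(1-s)x_*+s(\Lambda(a^\star)+a^\star)$ with $0<s<1$. Up to an additive constant, the cost for this target is
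$$(1-s)J(a)+s\Big(\tfrac12\|Q(\Lambda(a)-\Lambda(a^\star))\|_{L^2}^2+\|a-a^\star\|_{L^2}^2\Big).$$
It has the unique minimizer $a^\star$ and satisfies (4.7) with $c=s$. Let $s\to0$. ∎

### 4.3. Convergence of Adjoint States

**Theorem 5.** *Let $p>2$, $q_k\to\infty$ and $\lambda_k\to0$. Let $a^k$ minimize $J^{q_k,\lambda_k}$ in $\mathscr U$, and suppose that $a^k\to a$ strongly in $W^{1,2}$. (Weak convergence suffices if $\|a'\|_{L^2}^2=M$.) Let $\zeta^k=-\lambda_k\gamma^{q_k,\lambda_k}$ and $\kappa^k$ be as in Proposition 2. Then, along a subsequence, $\kappa^k\to\kappa$ and $\zeta^k\to\gamma$ boundedly a.e., where $(\gamma,\kappa,\mathfrak m)$ solves* (O1)–(O5) *for $a$ with a suitable $\mathfrak m$.*

*Proof.* The assertion in parentheses holds because $\|(a^k)'\|_{L^2}^2\le M$. We follow the proof of Theorem 3, with $\zeta^k$ in place of $\gamma^\varepsilon$ and (3.7) in place of (4.4).

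Testing (1.1) by $(x^k-a^k)'$ gives (4.2), once the nonnegative term $\|Hx^k(T)-a^k(T)\|^2/(2\lambda_k)$ is dropped. So Step 1 is unchanged.

By (3.7), $H\zeta^k\to0$ in $L^1$ and in $L^2$. It also tends to $0$ at every point which is not an atom of $\tau$, since the oscillation of $\zeta^k$ near such a point is asymptotically small. Let $\mathfrak m$ be the weak* limit of $L^k\zeta^kdt$. As $\zeta^k(T)\to0$, the $Q$-component of (3.4) gives (O1). Inserting the $H$-component into (3.5), we get
$$\kappa^k\!\int_0^T(a^k)'\cdot\xi'+\int_0^T(a^k+x^k-x_*-L^k\zeta^k)\cdot\xi=\int_0^TH\zeta^k\cdot\xi'-\zeta^k(T)\cdot\xi(T)-\lambda_ka^k(0)\cdot\xi(0).$$
The right-hand side tends to $0$. The choice $\xi=a^k$ bounds $\kappa^k\|(a^k)'\|_{L^2}^2=\kappa^kM$, and (O2) follows. Identity (3.6) gives (O5).

Steps 3 and 4 apply to the part $\sum_eL[c^e+s^e]\zeta^k$ of $L^k\zeta^k$. Indeed, the weights are nonnegative and (C) holds. The jump inequality follows by testing (3.4) by $\zeta^k$. Property (4.5) follows from (3.7), since $K=q_k-p\to\infty$ and $F$ is bounded.

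It remains to treat the bounded remainder $\mathcal R\zeta^k$. Put
$$W(t):=\operatorname{span}\{d_{ij};\ t\in Z_{ij},\ \gamma_i(t)=\gamma_j(t)\}.$$
For a.e. $t$, consider a cluster point of all the weights and of the numbers $\Theta_{ij}$ at time $t$. Hyperedges with $f_e(x(t))=0$ contribute nothing, as $p>2$. For the others, (2.4) shows that the limit $\Theta$ is supported in $\operatorname{supp}\alpha^e\times\operatorname{supp}\beta^e$ and has sum zero. On this set $\gamma_i-\gamma_j=b_e\cdot\gamma$. Fixing a pair $(i_0,j_0)$ in it, we find
$$\sum_{i,j}\Theta_{ij}(\gamma_i-\gamma_j)d_{ij}=(b_e\cdot\gamma)\sum_{i,j}\Theta_{ij}(d_{ii_0}-d_{jj_0})\in W(t).$$
By the Mazur argument of Step 4, the weak limit of $\mathcal R\zeta^k$ lies in $W(t)$ a.e. Only finitely many spanning sets occur. So this limit equals $\sum_{i<j}g_{ij}d_{ij}$, with bounded measurable $g_{ij}$ vanishing outside $Z_{ij}\cap\{\gamma_i=\gamma_j\}$. Adding $g_{ij}dt$ to $\mu_{ij}$ preserves (O4) and completes the proof. ∎

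## A. Appendix: Sharpness of the Results

In both examples $E$ consists of the single hyperedge $e=\{1,2,3\}$.

**Theorem 6.** *Let $p>1$, $n=2$, $m=1$, $w(e)=T=1$, $h=(1,0,0)$, $y_0=(1,1,0)$ and $x_*=(0,2,0)$. Then $\mathscr O=\{0\}$ and (4.7) holds. As $q\to\infty$, uniformly for $0<\lambda\le1/q$,*
$$\Delta:=\min_{\mathscr U}J^{q,\lambda}-\min_{\mathscr U}J=\frac{\log q}{2q}+O\Big(\frac1q\Big),\qquad \frac c{\sqrt q}\le\|a^{q,\lambda}\|_{L^2}\le\frac C{\sqrt q}.$$

*Proof.* Put $u=x_1-x_2$. The energies are convex and symmetric in $x_1,x_2$, so their subgradients satisfy $\eta_1\le\eta_2$ when $u<0$. Since $u'=1-\eta_1+\eta_2$, we have $u\ge0$ for every control, both in (P) and in (1.1). Moreover,
$$\tfrac12\|x-x_*\|^2=1+u+\tfrac12\|x-y_0\|^2, \tag{A.1}$$
and $\Lambda(0)\equiv y_0$. Hence $J(0)=1$ and $J(a)\ge1+\|a\|_{L^2}^2$.

Write $\theta_{ij}=r_{ij}^{q-1}$. As long as $x_2>x_3$, the first two equations of (1.1) read
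$$x_1'=1-F^{p-1}(\theta_{13}+\theta_{12}),\qquad x_2'=-F^{p-1}(\theta_{23}-\theta_{12}). \tag{A.2}$$

*Upper bound.* Take $a\equiv-\delta\mathbf 1_3$ with $\delta=q^{-1/2}$. Then $\Lambda(a)=(y,y,-\delta)$, where $2y'=1-(y+\delta)^{p-1}$ and $y(0)=1$. Thus $c\delta\le y+\delta-1\le\delta$. By Theorem 2, $x=\Lambda^{q,\lambda}(a)$ differs from this by $O(q^{-1}\log q)=o(\delta)$. So $1+c\delta\le f_e(x)\le F\le1+C\delta$. From (A.2) and (2.1),
$$u'\le1-F^{p-1}(1-2\theta_{23})\le-c\delta+C\exp\Big(-\frac{(q-1)u}{1+C\delta}\Big).$$
As $u(0)=0$, it follows that
$$u\le\frac{1+C\delta}{q-1}\log\frac C\delta\le\frac{\log q}{2q}+\frac Cq .$$
All other terms of $J^{q,\lambda}(a)-1$ are $O(1/q)$. Hence $\Delta\le\frac{\log q}{2q}+\frac Cq$.

*Lower bound.* Let $a=a^{q,\lambda}$, $x=\Lambda^{q,\lambda}(a)$, and $\sigma:=\|a\|_{L^2}+q^{-1}\log q$. By (A.1),
$$\int_0^1u\,dt+\tfrac12\|a\|^2_{L^2}\le\Delta\le Cq^{-1}\log q. \tag{A.3}$$
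Since $\|a\|_C^2\le\|a\|_{L^2}^2+2\sqrt M\|a\|_{L^2}$, Theorem 2 and (2.6) give $\|x-y_0\|_C\le Cq^{-1/5}$. In particular $\theta_{12}\le2^{-q}$ for large $q$. By (2.8), $\|x_3\|_{L^2}\le\|a\|_{L^2}+C\lambda\le C\sigma$.

The function $s=x_1+x_2-2$ satisfies $s(0)=0$ and $s'=1-(x_1-x_3)^{p-1}+O(1/q)$. Hence $|s'|\le C(|s|+u+|x_3|+1/q)$, and Gronwall's inequality gives $|s|\le C\sigma$. Therefore
$$\int_0^1(1-x_2)\,dt=\tfrac12\int_0^1(u-s)\,dt\le C\sigma .$$
On the other hand, $F^q\le3f_e^q$ implies $\theta_{23}\ge\frac13\exp(-\tilde qu)$ with $\tilde q=q(1+Cq^{-1/5})$. By (A.2) and Jensen's inequality,
$$C\sigma\ge\int_0^1(1-t)\exp(-\tilde qu)\,dt\ge\exp\Big(-1-\tilde q\int_0^1u\,dt\Big).$$
Since $1/q\le\sigma\le1$, this yields $\int_0^1u\,dt\ge\frac1q\log\frac1\sigma-\frac Cq$. With $\varsigma=\sigma\sqrt q$, (A.3) now gives
$$\Delta\ge\frac{\log q}{2q}+\frac1q\Big(\frac{\varsigma^2}4-\log\varsigma-C\Big).$$
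The bracket is bounded below, and it tends to $\infty$ as $\varsigma\to0$ or $\varsigma\to\infty$. Comparison with the upper bound proves both assertions. ∎

If $z_*\ne y_0$ in this example, the terminal cost gives $\Delta\ge c\lambda$ for all large $q$ and small $\lambda$. So neither term of the rate $q^{-1}\log q+\lambda$ can be improved. We do not claim that $\sqrt\lambda$ is the best order for the optimal values in the general case.

The second example shows that the measures in Theorem 3 can have atoms. It also shows that the regularity in Remark 2 cannot be raised to $C^1$.

**Theorem 7.** *Let $p\ge1$, $n=1$, $m=2$, $w(e)=2^{1-p}$, $T=\frac12$, $h=2\cdot\mathbf 1_1$ and $y_0=\frac12\mathbf 1_1$. Put $x^0=\Lambda(\mathbf 1_2)$ and $x_*=x^0+\mathbf 1_2-\frac1{10}\mathbf 1_1$. If $M$ is small, then for every optimal control $Z_{12}$ is a single point $t_1\in(0,T)$, and $a'$ jumps at $t_1$. Every solution of the optimality system has $\kappa>0$, and its $\mu_{12}$ is a positive multiple of the Dirac mass at $t_1$.*

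*Proof.* Up to a constant,
$$J(a)=\tfrac12\|x_1-x_1^0+\tfrac1{10}\|_{L^2}^2+\|a-\mathbf 1_2\|_{L^2}^2 .$$
Comparing an optimal $a$ with $\mathbf 1_2$, we get $\|a-\mathbf 1_2\|_C\le\frac1{10\sqrt2}+\sqrt{MT}\le0.08$ for small $M$. By (2.6), $\|x-x^0\|_C\le0.08$. Since $\frac12\le x_1^0\le\frac32$, vertex $3$ is always the only minimum, and $f_e\le2$. Thus $1\le x_1'\le2$, with $x_1'=2$ while $x_1<x_2$. The sets $Z_{13}$ and $Z_{23}$ are empty, and the first point of $Z_{12}=\{x_1=x_2\}$ lies in $(0.2,0.3)$.

As $M\to0$, optimal controls accumulate uniformly at minimizers of $J$ among constant controls. Let $(0,s,s_3)$ be such a limit. Its state reaches $x_1=s$ at the time $t_0=(s-\frac12)/2$, and then solves $x_1'=2-w(e)(x_1-s_3)^{p-1}$. The derivative $\partial_sx_1$ equals $1-\frac12x_1'(t_0+)>0$ at $t_0+$. It stays positive, because it solves a homogeneous linear equation. From
$$0=\partial_sJ=\int_{t_0}^T\big(x_1-x_1^0+\tfrac1{10}\big)\partial_sx_1\,dt+2T(s-1)$$
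we obtain $s<1$. By compactness there is $c>0$ such that $x_2\le1-c$ for all optimal controls and all small $M$.

Outside $Z_{12}$ we have either $b_e=d_{23}$, so that $b_e\cdot\gamma=0$, or $b_e=d_{13}$. By (O3) and (O4), the second component $\mathfrak m_2$ is therefore supported in $Z_{12}$. So (4.6) gives $\kappa x_2'(t)\le-2ct$ on $[0,0.2]$, and hence $\kappa\sqrt M\ge c'>0$.

For the solution given by Theorem 3, (4.1) and (4.6) imply $\kappa|x_2'|\le C$, with $C$ independent of $M$. Thus $|x_2'|\le C\sqrt M<1\le x_1'$ for small $M$, and $Z_{12}=\{t_1\}$. Finally, for any solution, (O2) with $\xi=\mathbf 1_2$ gives
$$\mu_{12}(\{t_1\})=2\int_0^T(1-x_2)\,dt>0 .$$
By (4.6), $x_2'$ jumps at $t_1$. ∎

**Remark 4.** Let $p>2$ in Theorem 7. The constraint is active at every optimal control, so Theorem 5 applies to every weakly convergent sequence of minimizers $a^{q_k,\lambda_k}$. Its limits have $\kappa>0$ and $\gamma\not\equiv0$. Hence, for large $q$ and small $\lambda$, we have $a^{q,\lambda}\ne H\gamma^{q,\lambda}$, and $\|Q\gamma^{q,\lambda}\|_{L^1}$ is of exact order $1/\lambda$. So the boundedness asked about in [11, Remark 2] fails in general, and $\lambda\gamma^{q,\lambda}$ is the correct scaling.
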